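\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\var}{\operatorname{var}}
\newcommand{\be}{\boldsymbol e}

\title{Random-effects meta-analysis via generalized linear mixed models:\\ Coverage accuracy governed by the total sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-analysis often has many subjects but few studies, and the accuracy of Bartlett-corrected likelihood intervals is limited by the number of studies. For generalized linear mixed models with $K$ studies and $n$ subjects in total, Hanada and Sugimoto stated an error of order $n^{-1/2}+K^{-2}$ for a simplified Bartlett correction. We remove the term in $K$ and improve the term in $n$. For normal, binomial, Poisson and gamma outcomes with $p$ regression coefficients, a Student calibration of the profile likelihood ratio has coverage error $O(n^{-1})$, uniformly over $K\ge p+2$. We identify the leading term, which shows that this rate is sharp for the calibration. A closed-form correction, requiring only least squares, reduces the error to $O(Kn^{-2})$ once $K$ exceeds a constant. These bounds hold for discrete outcomes without randomization. They assume positive heterogeneity and comparable study sizes, and they allow $K$ to stay fixed or to grow like any power of the study size. By contrast, as the studies become large, the simplified Bartlett correction retains an error of order $K^{-1}$, and no Bartlett factor does better than order $K^{-2}$.
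\end{abstract}

\noindent\textbf{Keywords:} Bartlett correction, coverage error, few studies, generalized linear mixed model, meta-analysis, profile likelihood.

\section{Introduction}

Confidence intervals in random-effects meta-analysis must allow for the uncertainty in the between-study variance. Enrolling more subjects in each study does not remove this uncertainty. The profile likelihood interval \citep{HT} therefore undercovers when the number $K$ of studies is small, however large the studies are. Generalized linear mixed models (GLMMs) avoid the within-study normal approximation \citep{Stijnen}, but they share this problem.

The usual remedy is the Bartlett correction, which in regular continuous models lowers the error from $O(K^{-1})$ to $O(K^{-2})$ \citep{Lawley,BNH}. Noma \citep{Noma} proposed a Bartlett factor for the normal--normal model. Hanada and Sugimoto \citep{HS} applied this factor to the GLMM likelihood and called the method PLSBC. Their Theorem~1 states that the corrected statistic is $\chi^2_1+O_p(n^{-1/2}+K^{-2})$, where $n$ is the total sample size. Michael \citep{Michael26} has since found that Noma's factor omits a term, and has derived the factor that gives $O(K^{-2})$ in the normal--normal model without covariates. Neither rate tends to zero for a fixed number of studies.

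Other methods replace the chi-squared reference distribution. In the normal--normal model these include Student intervals \citep{HK,SJ} and exact conservative intervals \citep{Michael19}. Monte Carlo conditioning has also been proposed \citep{SN}. Calibrating a likelihood ratio by an $F$ distribution is classical in nonlinear regression \citep{Beale}, and degrees-of-freedom adjustments for GLMMs have been compared by simulation \citep{QCB}. Recent theory for GLMMs with large clusters treats the limiting distribution, variance and bias of estimators as the number of clusters increases \citep{JWB,MBW,GML}. We know of no coverage bound for the GLMM likelihood ratio that is uniform in $K$ and decreases with the total sample size.

This study establishes such bounds. Replacing the chi-squared threshold by a transformed Student quantile gives error $O(n^{-1})$. An explicit correction, in the spirit of Welch's series \citep{Welch}, gives error $O(Kn^{-2})$ for all $K$ above a constant. Like the PLSBC, both methods avoid resampling and higher derivatives of the likelihood. The Student limit is the familiar one from the normal linear model. The contributions are the uniform rates, the leading error term and the correction that removes it.

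Section~\ref{sec-model} describes the model, and Section~\ref{sec-main} presents the methods and the main theorem. Section~\ref{sec-num} gives a numerical illustration, and Section~\ref{sec-conc} concludes. The Appendix treats the limits of Bartlett corrections and contains all proofs.

\section{Random-effects meta-analysis under the GLMM}\label{sec-model}

\subsection{Model and conditions}

Let $\theta_k=x_k^T\beta+V_k$ for $k=1,\dots,K$, where $x_k\in\mathbb R^p$ contains study-level covariates and the $V_k$ are independent $N(0,\tau^2)$. The studies are independent. Given $\theta_k$, the study mean $\bar Y_k$ follows one of the four models used in \citep{HS}, listed in Table~\ref{tab-models}. The size $n_k\ge1$ is the number of subjects for binomial outcomes and the exposure for Poisson outcomes. For normal and gamma outcomes it is the number of subjects divided by the known dispersion.

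Put $S_k=n_k\bar Y_k$ and $U_k=g(\bar Y_k)$, where $g$ is the link. A zero cell gives $U_k=\pm\infty$. To first order, $U_k$ has conditional variance $v(\theta_k)/n_k$ and conditional bias $a(\theta_k)/n_k$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llllll}
\hline
Outcome & Law given $\theta_k$ & $g$ & $v(u)$ & $a(u)$ & $\zeta_k$\\ \hline
Normal & $\bar Y_k\sim N(\theta_k,1/n_k)$ & identity & $1$ & $0$ & $N(0,1/n_k)$\\
Binomial & $S_k\sim \mathrm{Bin}(n_k,g^{-1}(\theta_k))$ & logit & $2+2\cosh u$ & $v'(u)/2$ & $\log\frac{G_{S_k}}{S_k}-\log\frac{G'_{n_k-S_k}}{n_k-S_k}$\\
Poisson & $S_k\sim \mathrm{Po}(n_ke^{\theta_k})$ & log & $e^{-u}$ & $v'(u)/2$ & $\log(G_{S_k}/S_k)$\\
Gamma & $S_k\sim e^{\theta_k}G_{n_k}$ & log & $1$ & $-1/2$ & $-\log(G_{n_k}/n_k)$\\ \hline
\end{tabular}
\caption{Outcome models. $G_r$ and $G'_r$ denote independent gamma variables with shape $r$ and scale 1.}\label{tab-models}
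\end{table}

Write $n=\sum_kn_k$, $m=n/K$ and $\nu=K-p$, and let $X$ have rows $x_k^T$. We fix $p$ and an arbitrary constant $M\ge1$, and assume the following.
\begin{enumerate}
\item[(C1)] $|x_k|\le M$, and the smallest eigenvalue of $X^TX/K$ is at least $1/M$.
\item[(C2)] The true parameters satisfy $|\beta|\le M$ and $1/M\le\tau\le M$.
\item[(C3)] $m/M\le n_k\le Mm$ and $K\le m^M$.
\end{enumerate}
Condition (C3) includes the regime of \citep{HS}, in which the proportions $n_k/n$ are fixed. The methods do not use the value of $M$.

\subsection{Likelihood based on aggregate data}

The likelihood is $L(\beta,\tau)=\prod_kL_k(\beta,\tau)$, where $L_k$ is the conditional likelihood of $\bar Y_k$ integrated over $\theta_k$. It is maximized over all $\beta\in\mathbb R^p$ and $\tau\ge0$.

Let $\phi_\tau$ be the $N(0,\tau^2)$ density, and let $\phi=\phi_1$. Let $\mathcal A$ be the algebra of functions $\mathbb R[u,e^u,e^{-u}]$ for binomial outcomes, $\mathbb R[u,e^{-u}]$ for Poisson outcomes, and $\mathbb R[u]$ otherwise.

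\begin{lemma}\label{lem-conv}
Fix the data and suppose that $U_k$ is finite. Up to a factor free of the parameters,
\[
L_k(\beta,\tau)=E\,\phi_\tau(U_k-x_k^T\beta+\zeta_k),
\]
where $\zeta_k$ has the log-concave law in Table~\ref{tab-models}. With $v$ and $a$ evaluated at $U_k$, we have $\var\zeta_k\asymp v/n_k$ and $v/n_k\le2$. Each moment $E\zeta_k^i$ has an expansion in powers $n_k^{-j}$, $j\ge i/2$, whose coefficients are elements of $\mathcal A$ evaluated at $U_k$. The remainder after order $J-1$ is $O\{(v/n_k)^J\}$. The first-order terms of $E\zeta_k$ and $E\zeta_k^2$ are $(v'-a)/n_k$ and $v/n_k$.
\end{lemma}

The proof is in Appendix~\ref{app-aux}. We use this normalization of $L_k$ throughout.

\section{Profile likelihood interval estimation with Student calibration}\label{sec-main}

\subsection{Calibration of the profile likelihood ratio}

For the hypothesis $\beta_\ell=\beta_\ell^0$, define
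\[
T=2\Big\{\sup\log L-\sup_{\beta_\ell=\beta_\ell^0}\log L\Big\},\qquad
A=\operatorname{sgn}(\hat\beta_\ell-\beta_\ell^0)\arccos e^{-T/(2K)},
\]
where $\hat\beta$ is a maximum likelihood estimator. If none exists, the sign is taken to be positive.

Suppose for a moment that the $\theta_k$ were observed. Then $\sqrt\nu\tan A$ would be the usual regression $t$ statistic, and $A$ would have the law of $\Psi=\arctan(t_\nu/\sqrt\nu)$. The density of $\Psi$ is $f_\nu(y)\propto\cos^{\nu-1}y$ on $(-\pi/2,\pi/2)$. Let $t_{\nu,\alpha/2}$ be the upper $\alpha/2$ Student quantile, and put $\psi_\alpha=\arctan(t_{\nu,\alpha/2}/\sqrt\nu)$. The \emph{Student-calibrated} confidence set consists of the values $\beta_\ell^0$ with $|A|\le\psi_\alpha$, that is,
\begin{equation}\label{eq-plt}
T\le K\log\big(1+t_{\nu,\alpha/2}^2/\nu\big).
\end{equation}

\subsection{Closed-form correction}

Regress $U=(U_1,\dots,U_K)^T$ on $X$ by ordinary least squares. Let $\be_1$ be the residual vector and $H_{kk}$ the leverages. Let $\be_0$ be the residual vector under the restriction $\beta_\ell=\beta_\ell^0$. Let $w$ be the residual of column $\ell$ of $X$ on the other columns, scaled to unit length. With $R=|\be_0|$ and $\omega=\be_1/|\be_1|$, there is a unique $\psi\in(-\pi/2,\pi/2)$ such that
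\[
\be_0=R(w\sin\psi+\omega\cos\psi).
\]
Put $d_k=w_k\cos\psi-\omega_k\sin\psi$ and $q_k=H_{kk}+\omega_k^2$, and define
\begin{equation}\label{eq-gamma}
\Gamma_k=\frac{v'(U_k)\,d_k}{R}\Big(q_k-\frac{d_k^2}{2}\Big)
-\frac{v(U_k)}{2R^2}\Big\{q_k\tan\psi+(p+1)d_k\Big(d_k\tan\psi+\frac{2\omega_k}{\cos\psi}\Big)\Big\}.
\end{equation}
The corrected statistic is
\[
A^*=A-\Delta,\qquad \Delta=\sum_{k=1}^K\Gamma_k/n_k .
\]
We set $\Delta=0$ if some $U_k$ is infinite or $\be_1=0$. The \emph{corrected} confidence set is $\{\beta_\ell^0:|A^*|\le\psi_\alpha\}$.

\begin{theorem}\label{th-main}
Suppose that a model in Table~\ref{tab-models} holds with {\rm(C1)--(C3)}, and that $\beta_\ell^0$ is the true value. Fix $\alpha\in(0,1)$. There are constants $C=C(p,M,\alpha)$ and $K_0=K_0(p,M)$ with the following properties.
\begin{enumerate}
\item[\rm(i)] For every $K\ge p+2$,
\[
\big|P(|A|\le\psi_\alpha)-(1-\alpha)\big|+\big|P(|A^*|\le\psi_\alpha)-(1-\alpha)\big|\le \frac Cn .
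\]
For $K=p+1$ the bound is $C(\log n)/n$.
\item[\rm(ii)] For every $K\ge K_0$,
\[
\sup_y\big|P(|A^*|\le y)-P(|\Psi|\le y)\big|\le \frac{CK}{n^2},\qquad
\sup_y\big|P(A^*\le y)-P(\Psi\le y)\big|\le \frac{CK^{3/2}}{n^2}.
\]
\item[\rm(iii)] Let $p=1$ and $x_k=1$, and let $z$ be the upper $\alpha/2$ normal quantile. As $K\to\infty$,
\[
P(|A|\le\psi_\alpha)=1-\alpha+3z\phi(z)\,E\{v''(\theta_1)\}\,\frac1{K^2}\sum_{k=1}^K\frac1{n_k}+o(n^{-1}).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app-proof}. The theorem has three consequences.

First, the rate $n^{-1/2}+K^{-2}$ is replaced by $n^{-1}$ merely by changing the threshold. Without covariates, this holds from three studies onward.

Second, $Ev''(\theta_1)$ equals $2e^{\tau^2/2}\cosh\beta$ for binomial outcomes and $e^{\tau^2/2-\beta}$ for Poisson outcomes. Both are positive. In the setting of (iii), the error of \eqref{eq-plt} for these outcomes therefore has exact order $n^{-1}$, and its leading term is conservative.

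Third, the correction gains a further factor $1/m$, so that its error is $O(n^{-2})$ for each fixed $K\ge K_0$. The bound in (ii) is also of smaller order than the $K^{-2}$ of an exact Bartlett correction whenever $K=o(m^2)$.

For a fixed number of studies, part (i) extends to other exponential families.

\begin{prop}\label{prop-general}
Suppose that, given $\theta_k$, study $k$ consists of $n_k$ independent observations with density $\exp\{y\theta_k-b(\theta_k)\}$ with respect to a fixed measure. Assume that $b$ is finite on $\mathbb R$, that $b''>0$, and that $|b'''|+|b''''|\le Mb''$. Put $g=(b')^{-1}$ and $v=1/b''$. Under {\rm(C1)--(C3)}, Theorem~\ref{th-main}{\rm(i)} holds for each fixed $K$, with $C$ depending also on $K$ and $b$.
\end{prop}

\section{Numerical illustration}\label{sec-num}

Table~\ref{tab-limit} gives the coverage of nominal 95\% sets for five studies in the limit $n\to\infty$. The values follow from the closed formula in Proposition~\ref{prop-bartlett} of Appendix~\ref{app-bartlett}, and they are the same for all four outcome models. For $K=5$ and $p=1$, the PLSBC threshold happens to be almost equal to \eqref{eq-plt}. This agrees with the good performance reported for that case in \citep{HS}. The agreement is lost once covariates are included.

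\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & $p=1$ & $p=2$ & $p=3$\\ \hline
Profile likelihood & 0.902 & 0.841 & 0.732\\
PLSBC & 0.950 & 0.905 & 0.812\\
Student calibration, with or without correction & 0.950 & 0.950 & 0.950\\ \hline
\end{tabular}
\caption{Limiting coverage probabilities for $K=5$.}\label{tab-limit}
\end{table}

\section{Conclusion}\label{sec-conc}

When heterogeneity is present, the coverage accuracy of profile likelihood inference need not be limited by the number of studies. Student calibration gives error $O(n^{-1})$, and the correction \eqref{eq-gamma} gives $O(Kn^{-2})$ for $K\ge K_0$.

The results have limits. We have not computed $K_0$, and the value produced by the proof is large, so for very few studies the guarantee is part (i). The constants are not uniform as $\tau\to0$ or as events become rare, and the dispersions are assumed known. Finding the least possible $K_0$ and assessing the correction by simulation are left for future work.

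\appendix
\section*{Appendix}

Appendix~\ref{app-bartlett} shows why rescaling $T$ cannot give Theorem~\ref{th-main}. Appendix~\ref{app-aux} collects estimates for the likelihood and for a single study. Appendix~\ref{app-proof} proves the main results.

\section{Coverage distortion under Bartlett corrections}\label{app-bartlett}

Fix $K$ and let $n\to\infty$. The within-study variances tend to zero, while the constrained estimate of $\tau$ stays away from zero in probability by Lemma~\ref{lem-local} below. The PLSBC factor therefore tends to $1+2/K$, and the factor of \citep{Michael26} tends to $1+3/(2K)$.

\begin{prop}\label{prop-bartlett}
In the setting of Theorem~\ref{th-main}, fix $K>p$ and suppose that $\hat c$ converges in probability to a constant $c_K>0$ as $n\to\infty$. Then
\[
P(T/\hat c\le x)\to F_K(x):=P\{K\log(1+t_\nu^2/\nu)\le c_Kx\}.
\]
If $c_K=1+2/K$, then $F_K(z^2)=1-\alpha+(3/2-p)z\phi(z)/K+O(K^{-2})$. For every sequence $c_K$,
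\[
\liminf_{K\to\infty}K^2\sup_x|F_K(x)-P(\chi^2_1\le x)|>0 .
\]
\end{prop}

In particular, the $K^{-2}$ term stated in \citep{HS} does not hold as a bound on coverage error.

\begin{proof}
The limit follows from Theorem~\ref{th-main}(i), applied at every level. Let $F$ and $f$ be the $\chi_1^2$ distribution function and density, and put $\nu'=\nu-1/2$. The density of $Y=\nu'\log(1+t_\nu^2/\nu)$ is proportional to
\[
f(x)\Big\{\frac{x/(2\nu')}{\sinh(x/(2\nu'))}\Big\}^{1/2}=f(x)\Big\{1-\frac{x^2}{48\nu'^2}+O(x^4K^{-4})\Big\}.
\]
Integration gives $P(Y\le x)=F(x)+xf(x)(x+3)/(24\nu'^2)+O(K^{-4})$ uniformly in $x$. Now $F_K(x)=P\{Y\le(1+u)x\}$ with $1+u=c_K\nu'/K$. For $c_K=1+2/K$ we have $u=(3/2-p)/K+O(K^{-2})$, which gives the stated expansion.

In general, an error $O(K^{-2})$ forces $u=O(K^{-2})$. The error is then $xf(x)\{u+(x+3)/(24\nu'^2)\}+O(K^{-4})$, which cannot be $o(K^{-2})$ at both $x=1$ and $x=2$.
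\end{proof}

\section{Auxiliary results}\label{app-aux}

Positive constants $c$ and $C$ may change from line to line, and all bounds are uniform under (C1)--(C3). A bound on $m$ also bounds $K$ and $n$, so we may assume that $m$ is large. Write $\eta_k=x_k^T\beta$. We use two standard facts.
\begin{itemize}
\item A log-concave density with mean $\mu$ and standard deviation $\sigma$ is at most $C\sigma^{-1}e^{-c|x-\mu|/\sigma}$, with absolute constants; see \citep[Section~5]{LV}.
\item A nonzero linear combination of a fixed finite set of functions $u^ie^{ru}$ has a bounded number of real zeros, by Rolle's theorem.
\end{itemize}

\subsection{Approximation of the likelihood}

\begin{proof}[Proof of Lemma~\ref{lem-conv}]
Normalize the conditional likelihood to a probability density in $\theta_k$. A change of variable shows that it is the density of $U_k+\zeta_k$, which is log-concave. The normal case is now immediate.

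The cumulant generating function of $\log(G_r/r)$ is $\log\{\Gamma(r+t)/\Gamma(r)\}-t\log r$. By Stirling's series, its $i$th cumulant has an expansion in $1/r$ starting at order $\max(1,i-1)$, with remainders uniform over $r\ge1$. The mean starts with $-1/(2r)$. The variance starts with $1/r$ and lies in $[1/r,2/r]$. It remains to substitute $1/S_k=e^{-U_k}/n_k$ in the Poisson case, and $1/S_k=(1+e^{-U_k})/n_k$ and $1/(n_k-S_k)=(1+e^{U_k})/n_k$ in the binomial case.
\end{proof}

\begin{lemma}\label{lem-local}
Consider either the full or the restricted model, with least squares residual $\be=(e_k)$ and $s^2=|\be|^2/K$. Let $\Lambda$ exceed a sufficiently large constant, and suppose that
\[
\max_k\exp|U_k|\le\Lambda,\qquad \max_k|e_k|\le\Lambda s,\qquad \varrho:=\Lambda^{26}/(ms^2)\le1/\Lambda .
\]
Then $L$ attains its supremum, and every maximizer lies in
\[
\mathcal R=\{\Lambda^{-4}\le\tau/s\le\Lambda^4,\ \max_k|U_k-\eta_k|\le\Lambda^4s\}.
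\]
For each fixed $J\ge1$, we have $K^{-1}\log L=l_J+O(\varrho^J)$ on $\mathcal R$, where
\[
l_J=\frac1K\sum_k\Big\{\log\phi_\tau(U_k-\eta_k)+\sum_{j=1}^{J-1}n_k^{-j}h_j(U_k,\eta_k,\tau)\Big\}.
\]
Each $h_j$ is a polynomial in $(\eta,\tau^{-2})$ with coefficients in $\mathcal A$, and
\begin{equation}\label{eq-h1}
h_1(u,\eta,\tau)=-(v'-a)(u)\frac{u-\eta}{\tau^2}+\frac{v(u)}2\Big\{\frac{(u-\eta)^2}{\tau^4}-\frac1{\tau^2}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-conv},
\[
L_k/\phi_\tau(U_k-\eta_k)=Ee^{Y},\qquad Y=-\tau^{-2}\{(U_k-\eta_k)\zeta_k+\zeta_k^2/2\}.
\]
On $\mathcal R$, both $\tau^{-2}|U_k-\eta_k|$ and $\tau^{-1}$ are at most $\Lambda^{12}/s$. Also $s\le\Lambda$ and $E\zeta_k^2\le C\Lambda/m$. Expand $e^Y$ through degree $2J-1$. The remainder is at most $|Y|^{2J}\exp(\Lambda^{12}|\zeta_k|/s)$, whose mean is $O(\varrho^J)$ by the log-concave bound. Inserting the moment expansions and taking logarithms gives the expansion of $\log L$.

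To locate the maximizers, put $\sigma^2=\tau^2+1/m$ and $D=K^{-1}\sum_k|U_k-\eta_k|$. Since $(U-X\beta)^T\be=Ks^2$, we have $D\ge s/\Lambda$. As a function of $\eta_k-U_k$, $L_k$ is a log-concave density. Its standard deviation lies in $[\sigma/\Lambda,\Lambda\sigma]$, and its mean is at most a constant times that standard deviation. Hence
\[
K^{-1}\log L\le C+\log\Lambda-\log\sigma-cD/(\Lambda\sigma).
\]
At the least squares estimate with $\tau=s$, the expansion gives $K^{-1}\log L\ge-\log s-C$. Any point with at least this likelihood therefore satisfies
\[
\log(\sigma/s)+cD/(\Lambda\sigma)\le C+\log\Lambda .
\]
This gives $\sigma\le C\Lambda s$. With $D\ge s/\Lambda$ it gives $s/\sigma\le\Lambda^3$, and then $D\le\Lambda^3s$. Since $1/m\le\Lambda^{-27}s^2$, we obtain $\tau\ge\Lambda^{-4}s$. By (C1), $\beta$ is within $CD$ of the least squares estimate. The point thus lies in the compact set $\mathcal R$.
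\end{proof}

\subsection{Distribution of a study estimate}

\begin{lemma}\label{lem-kol}
$\sup_u|P(U_k\le u)-P(\theta_k\le u)|\le C/n_k$.
\end{lemma}

\begin{proof}
For normal and gamma outcomes, $U_k-\theta_k$ is independent of $\theta_k$ and its first two moments are $O(1/n_k)$. Taylor expansion of the distribution function of $\theta_k$ gives the claim.

Otherwise let $F$ be the distribution function of $g^{-1}(\theta_k)$. It satisfies $|F'(y)|+|F''(y)|\le C/(1+y)$. We have $P(S_k\le i)=EF(Q)$ for the following variable $Q$. In the binomial case, with $i<n_k$, it is the $(i+1)$th order statistic of $n_k$ uniform variables. In the Poisson case it is $G_{i+1}/n_k$. In both cases $y=EQ=i/n_k+O(1/n_k)$ and $\var Q\le y/n_k$. Moreover,
\[
|F(x)-F(y)-F'(y)(x-y)|\le C(x-y)^2/(1+y).
\]
This follows from Taylor's formula, except when $y>2$ and $x<y/2$, where the left side is bounded. Thus $P(S_k\le i)=F(i/n_k)+O(1/n_k)$, which suffices because $F'$ is bounded.
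\end{proof}

Define $U_k'=U_k$ if $|U_k-\theta_k|\le n_k^{-1/3}$, and $U_k'=\theta_k$ otherwise. The derivatives of $g$ at $g^{-1}(\theta)$ and the conditional central moments of $\sqrt{n_k}\,\bar Y_k$ grow at most exponentially in $\theta$. Markov's inequality therefore gives $P(U'_k\ne U_k\mid\theta_k)\le C_Ne^{C_N|\theta_k|}n_k^{-N}$ for every $N$. Taylor expansion of $g$ gives
\begin{equation}\label{eq-mom}
E\{(U_k'-\theta_k)^i\mid\theta_k\}=\frac{a_{i1}(\theta_k)}{n_k}+\frac{a_{i2}(\theta_k)}{n_k^2}+O(e^{C|\theta_k|}n_k^{-3}),\qquad 1\le i\le6 .
\end{equation}
Here $a_{11}=a$, $a_{21}=v$, and $a_{ij}=0$ for $i>2j$. The $a_{ij}$ and their derivatives grow at most exponentially.

Cram\'er's condition fails for counts. The next lemma replaces it on a polynomial range of frequencies by using the curvature of the link. See \citep{AP} for a related weakening of that condition.

\begin{lemma}\label{lem-cramer}
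Let $\mathcal H\subset\mathcal A$ be a finite-dimensional space containing the constants, and let $\|\cdot\|$ be a norm on $\mathcal H$ modulo constants. For each $B>0$ there is $c>0$ such that, for large $m$,
\[
|Ee^{iF(U_k')}|\le(1+\|F\|^2)^{-c}\qquad(F\in\mathcal H,\ \|F\|\le m^B).
\]
\end{lemma}

\begin{proof}
Write $F=tF_0$, where $t\ge0$, $\|F_0\|=1$ and, without loss, $F_0(0)=0$. As $m\to\infty$, $F_0(U_k')-F_0(\theta_k)\to0$ in $L^3$ uniformly, and $F_0(\theta_k)$ has a continuous law. Taylor's formula near $t=0$ and compactness elsewhere prove the claim on any bounded range of $t$. It remains to prove a bound $Ct^{-c}$ for large $t\le m^B$. For this we may replace $U_k'$ by $U_k$.

\emph{A sublevel estimate.} Let $f$ have norm of order one in a fixed finite-dimensional space of exponential polynomials. Such functions solve a fixed linear differential equation with constant coefficients, of order $r$ say. Hence the vector $(f,\dots,f^{(r-1)})(u)$ has length between $ce^{-C|u|}$ and $Ce^{C|u|}$. By Taylor's formula, $\sup_I|f|\ge c|I|^{r-1}e^{-C|u|}$ for every interval $I\ni u$ of length at most $c$.

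Fix $\delta>0$. On $|u|\le\sqrt{\log t}$ we have $e^{C|u|}=t^{o(1)}$. There $|f|\le t^\delta$, and $\{|f|<t^{-\delta}\}$ consists of boundedly many intervals of length at most $t^{-\delta/(2r)}$. By Lemma~\ref{lem-kol}, outside an event of probability $O(t^{-c})$, $U_k$ lies in a union of boundedly many intervals on which
\begin{equation}\label{eq-sub}
|u|\le\sqrt{\log t},\qquad t^{-\delta}\le|f(u)|\le t^\delta .
\end{equation}

\emph{Normal and gamma outcomes.} Take $f=F_0'$ and split the intervals so that $f$ is monotone on each. The density of $U_k$ is a convolution with $\phi_\tau$, so it has bounded variation. Integration by parts bounds the contribution of each interval by $Ct^{\delta-1}$.

\emph{Binomial and Poisson outcomes.} The phase $\Phi(x)=tF_0(g(x/n_k))$ satisfies
\[
\Phi^{(j)}(x)=tn_k^{-j}f(g(x/n_k)),\qquad f=(v\,d/du)^jF_0 .
\]
No nonconstant polynomial in $g^{-1}(u)$ belongs to $\mathcal A$. Indeed, it has a pole at $i\pi$ in the binomial case, and it grows exponentially at $+\infty$ in the Poisson case. So $f\neq0$, and by compactness its norm is of order one for each fixed $j\ge1$.

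We use van der Corput's test \citep[Theorems~5.9, 5.11 and 5.13]{Titchmarsh}. If $j\ge2$, $Q=2^{j-1}$, and $0<\lambda\le|\Phi^{(j)}|\le h\lambda$ on an interval $I$ of length at most $N$, where $N\ge1$, then
\[
\Big|\sum_{x\in I\cap\mathbb Z}e^{i\Phi(x)}\Big|\le C\big\{h^{2/Q}N\lambda^{1/(2Q-2)}+N^{1-2/Q}\lambda^{-1/(2Q-2)}\big\}.
\]
Choose $j=2$ if $t\le n_k^{3/2}$. Otherwise choose $j\ge3$ with $n_k^{-3/2}<tn_k^{-j}\le n_k^{-1/2}$. Then $j$ is bounded in terms of $B$. For the values $h=1$, $N=n_k$ and $\lambda=tn_k^{-j}$, the right side is $O(n_kt^{-1/6})$ in the first case and $O(n_k^{1-c})$ in the second. On the intervals \eqref{eq-sub}, admissible values of $h,N,\lambda$ differ from these by factors of at most $t^{2\delta}$. For small $\delta$, the sum over any subinterval is therefore $O(n_kt^{-c})$.

Finally, let $f_0$ be the density of $g^{-1}(\theta_k)$, which has bounded variation. In the binomial case $P(S_k=i)=(n_k+1)^{-1}Ef_0(Q_{i+1})$, where the $Q_i$ are the order statistics of $n_k+1$ uniform variables. In the Poisson case $P(S_k=i)=n_k^{-1}Ef_0(Q_{i+1})$, where the $Q_i$ are the arrival times of a Poisson process of rate $n_k$. Since $Q_i$ increases with $i$, the sequence $P(S_k=i)$ has supremum and total variation $O(1/n_k)$. Summation by parts completes the proof.
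\end{proof}

\section{Proofs of the main results}\label{app-proof}

Put $s_i^2=|\be_i|^2/K$ for $i=0,1$, so that $\cos\psi=s_1/s_0$. We often evaluate the least squares quantities at the Gaussian vector $\theta$ in place of $U$. In that case
\begin{equation}\label{eq-polar}
\theta=\tilde\eta+R(w\sin\psi+\omega\cos\psi),
\end{equation}
where $\tilde\eta$ is the restricted fitted vector, and $\tilde\eta,R,\omega,\psi$ are independent. Here $R\sim\tau\chi_{\nu+1}$, $\omega$ is uniform on the unit sphere of the residual space, and $\psi$ has the law of $\Psi$.

\subsection{Proof of Theorem~\ref{th-main}(i) for bounded $K$}\label{sec-bounded}

By Lemma~\ref{lem-kol}, all $U_k$ are finite with probability $1-O(1/m)$. Take $\Lambda=C\sum_k\cosh U_k$ with $C$ large. Let $N_i=(2\pi e)^{-1}(\sup L)^{-2/K}$ in the restricted model ($i=0$) and the full model ($i=1$). Then
\[
|N_i-s_i^2|\le C\Lambda^{27}/m .
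\]
If $ms_i^2\ge\Lambda^{27}$, this is Lemma~\ref{lem-local} with $J=1$. Otherwise it follows from Jensen's inequality in Lemma~\ref{lem-conv}, which gives $N_i\le K^{-1}E|\be_i+\zeta|^2\le2s_i^2+C\Lambda/m$.

Since $\cos^2A=N_1/N_0\le1$, we obtain $|\cos^2A-\cos^2\psi|\le\Lambda^C/(mR^2)$. Since $R\le\Lambda$, formula \eqref{eq-gamma} gives $|\Delta|\le\Lambda^C/(mR^2\cos\psi)$. Put $y=\cos^2\psi_\alpha$. The events $\{|A|\le\psi_\alpha\}$ and $\{|A^*|\le\psi_\alpha\}$ therefore agree with $\mathcal E_0=\{|\be_1|^2\ge yR^2\}$ outside
\[
\mathcal E_1=\big\{|\be_1|^2(|\be_1|^2-yR^2)^2\le\Lambda^{2C}R^2/m^2\big\},
\]
where $C$ is a large integer.

Both sets are defined by exponential polynomials in $U$. Each meets every line parallel to a coordinate axis in boundedly many intervals. Replacing $U_k$ by $\theta_k$, one coordinate at a time, thus changes their probabilities by $O(1/m)$, by Lemma~\ref{lem-kol}.

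For the Gaussian vector, $P(\mathcal E_0)=1-\alpha$. The event $\mathcal E_1$ reads $\cos\psi\,|\cos^2\psi-y|\le\Lambda^C/(mR^2)$. The function $\cos\psi\,(\cos^2\psi-y)$ has simple zeros, $\psi$ has a bounded density, and $\Lambda\le Ce^{|\tilde\eta|+R}$. By the independence in \eqref{eq-polar},
\[
P(\mathcal E_1)\le C\,E\min\{1,e^{C(|\tilde\eta|+R)}/(mR^2)\}.
\]
This is $O(1/m)$ for $\nu\ge2$ and $O(m^{-1}\log m)$ for $\nu=1$. \qed

\subsection{Proof of Theorem~\ref{th-main} for $K\ge K_0$}

Write $A^\iota=A-\iota\Delta$ for $\iota\in\{0,1\}$. Let $\bar\Delta(y)=E(\Delta\mid\psi=y)$, computed for the Gaussian vector \eqref{eq-polar}. We shall prove that, uniformly in $y\ge0$,
\begin{equation}\label{eq-master}
P(|A^\iota|\le y)=P(|\Psi|\le y)-(1-\iota)f_\nu(y)\{\bar\Delta(y)-\bar\Delta(-y)\}+O(K^{-1}m^{-2}),
\end{equation}
where the middle term is zero for $y\ge\pi/2$.

Steps 1 and 2 reduce the problem to low frequencies. Steps 3 and 4 give an expansion in $1/m$ when $K$ is at most a small power of $m$. Step 5 gives an expansion in $K^{-1/2}$ when $K$ is at least a smaller power of $m$. Step 6 compares the two expansions where both hold, and this comparison gives the uniform remainder.

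Put $\epsilon=1/m$, and regard the ratios $r_k=m/n_k$ as part of the design. Fix $B=M+6$ and an integer $J\ge2B+M+2$. Put $\Lambda=m^\delta$. Given a frequency exponent $\gamma>0$, we first choose $\delta>0$ small and then $K_0$ large. Call a smooth function \emph{tame} if it and each of its derivatives are bounded by $\Lambda^C$. Here $C$ may depend on $J$ and on the order of the derivative, but not on $\delta$ or $K$.

\paragraph{Step 1: reduction to a smooth function of averages.}
Let $D_k=(D_k^0,D_k^1)$, where $D_k^0=(x_kU_k,U_k^2)$. The vector $D_k^1$ lists the finitely many products of a power of $r_k$, a monomial in $x_k$ and an element of $\mathcal A$ at $U_k$ that occur in $l_J$ or $\Delta$. Its dimension does not depend on $K$. Put $\bar D=K^{-1}\sum_kD_k$.

The function $l_J$ is affine in $z=\bar D$ and polynomial in $\epsilon$. At $\epsilon=0$ it is the Gaussian log-likelihood. The least squares estimate $\check\beta$, together with $s_0$, $s_1$ and $\psi$, depends only on $z^0$. Counting powers of $K$ in \eqref{eq-gamma} shows that $\Delta=\epsilon K^{-1}\rho_1(\bar D)$, where $\rho_1$ is tame on
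\[
\mathcal Z=\{z:|z|<2\Lambda^{C_0},\ s_1^2(z)>\Lambda^{-2}/2\}.
\]
We choose $C_0$ so that $|\bar D|\le\Lambda^{C_0}$ on the event
\[
\mathcal G=\{U=U',\ \max_k\exp|U_k|\le\Lambda,\ s_1\ge1/\Lambda\}.
\]
Gaussian tails and the bound $P(\chi^2_\nu\le\nu x)\le(ex)^{\nu/2}$ give $P(\mathcal G^c)\le O(m^{-N})+(C/\Lambda)^\nu$ for every $N$. Thus $P(\mathcal G^c)\le m^{-B}$ for large $K_0$. The same holds with $\theta$ in place of $U$ and $U'$.

For $z\in\mathcal Z$, consider the Gaussian log-likelihood with $\beta_\ell$ either free or fixed at a value bounded by a power of $\Lambda$. It has a unique maximizer. Its Hessian is at most $-\Lambda^{-C}I$ in a ball of radius $\Lambda^{-C}$ about the maximizer, and outside this ball its value is lower by at least $\Lambda^{-C'}$. On a region where $|\beta|$, $\tau$ and $1/\tau$ are bounded by a power of $\Lambda$, $l_J$ differs from it by $\epsilon$ times a tame function. By the implicit function theorem, the maximizers of $l_J$ in such a region are tame functions of $(z,\epsilon)$ and of the fixed value, for $\epsilon\le\Lambda^{-C}$.

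Let $l_P$ be the resulting profile function of $\beta_\ell$, with maximizer $\hat b$. Then
\[
2\{l_P(\hat b)-l_P(\beta_\ell^0)\}=(\hat b-\beta_\ell^0)^2Q,\qquad
Q=-2\int_0^1(1-u)\,l_P''(\hat b+u(\beta_\ell^0-\hat b))\,du .
\]
At $\epsilon=0$ the left side is $\log(1+\tan^2\psi)$, where $\tan\psi=c_X(\check\beta_\ell-\beta_\ell^0)/s_1$ for a design constant $c_X\asymp1$. Hence $Q\ge\Lambda^{-C}$ at $\epsilon=0$, and so also for small $\epsilon$. It follows that $\varsigma=(\hat b-\beta_\ell^0)\sqrt Q$ is tame. So is
\[
\rho(z,\epsilon)=\operatorname{sgn}(\varsigma)\arccos e^{-\varsigma^2/2},
\]
which is a smooth function of $\varsigma$. Note that $\rho(z,0)=\psi$.

On $\mathcal G$, Lemma~\ref{lem-local} applies to both models with $\Lambda^2$ in place of $\Lambda$. It gives $|T/K-\varsigma^2|\le\Lambda^Cm^{-J}$, and the Hessian bound gives $|\hat\beta_\ell-\hat b|\le\Lambda^Cm^{-J/2}$. Therefore $|A-\rho|\le\Lambda^Cm^{-J/2}$.

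Put $\rho^\iota=\rho-\iota\epsilon K^{-1}\rho_1$. Let $\chi$ be a tame cutoff supported in $\mathcal Z$ and equal to one near $\{|z|\le\Lambda^{C_0},\,s_1\ge1/\Lambda\}$. From now on, evaluate $D_k$ at $U_k'$, and put
\[
Z=\sqrt K(\chi\rho^\iota)(\bar D,\epsilon),\qquad\varphi(t)=Ee^{itZ}.
\]
Then $|\sqrt KA^\iota-Z|\le m^{-B}$ with probability at least $1-m^{-B}$.

\paragraph{Step 2: high frequencies.}
We show that
\begin{equation}\label{eq-high}
|\varphi(t)|\le Cm^{-B}\qquad(m^\gamma\le|t|\le m^B).
\end{equation}
Put $t'=t\sqrt K$ and $\Theta=\chi e^{it'\rho^\iota}$. By Fourier inversion and independence,
\[
|\varphi(t)|\le2m^{-B}+\int|\hat\Theta(\xi)|\prod_k\big|Ee^{i\xi^TD_k/K}\big|\,d\xi .
\]
The formula for $\tan\psi$ shows that, for some $C_1$, on $\mathcal Z$,
\[
|\nabla\rho^\iota|\le\Lambda^{C_1},\qquad|\nabla_{z^0}\rho^\iota|\ge\Lambda^{-C_1},\qquad|\nabla_{z^1}\rho^\iota|\le\Lambda^{C_1}/m .
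\]
Define
\[
\Omega=\{\xi:\ |\xi|\le2|t'|\Lambda^{C_1},\ \ |\xi^0|\ge|t'|\Lambda^{-C_1}/2,\ \ |\xi^1|\le|t'|\Lambda^{-C_1-1}\}.
\]
For $\xi\notin\Omega$, the phase $t'\rho^\iota-\xi^Tz$ has gradient of length at least $\Lambda^{-C}(|t'|+|\xi|)$. Integrating by parts $N$ times gives $|\hat\Theta(\xi)|\le\Lambda^{C_N}(|t'|+|\xi|)^{-N}$. Taking $N$ large and then $\delta$ small, the integral over $\Omega^c$ is at most $m^{-B}$.

For $\xi\in\Omega$, write $\xi^0=(\xi_1,\xi_2)$ and $\xi^TD_k/K=F_k(U_k')$. The function $F_k$ equals $K^{-1}\{(\xi_1^Tx_k)u+\xi_2u^2\}$ plus a function of norm $O(|\xi^1|/K)$. By (C1), $|\xi_1^Tx_k|\ge c|\xi_1|$ for at least $cK$ indices. For these indices,
\[
\|F_k\|^2\ge c|\xi^0|^2/K^2\ge m^\gamma/K,\qquad\|F_k\|\le m^{B+1}.
\]
By Lemma~\ref{lem-cramer}, the product is at most $(1+m^\gamma/K)^{-cK}\le(1+m^\gamma/K_0)^{-cK_0}$. Also $\int_\Omega|\hat\Theta|\le m^C$, where $c$ and $C$ do not depend on $K_0$. A large $K_0$ gives \eqref{eq-high}.

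Let $\Pi$ be a function with $\Pi(-\infty)=0$, $\Pi(\infty)=1$ and $\sup|\Pi'|+\int|x\Pi'(x)|\,dx\le m$. Put $\hat\Pi(t)=\int e^{itx}d\Pi(x)$. Esseen's inequality \citep[Chapter~V]{Petrov} states that, for any $t_0>0$,
\[
\sup_x|P(Z\le x)-\Pi(x)|\le C\int_{|t|\le t_0}\frac{|\varphi-\hat\Pi|}{|t|}\,dt+\frac{C\sup|\Pi'|}{t_0}.
\]
Take $t_0=m^B$, and bound the part $|t|\le m^{-2B}$ by first moments. With Step 1 and \eqref{eq-high}, this gives
\begin{equation}\label{eq-esseen}
\sup_x|P(\sqrt KA^\iota\le x)-\Pi(x)|\le C\log m\Big\{\sup_{|t|\le m^\gamma}|\varphi-\hat\Pi|+\sup_{|t|\ge m^\gamma}|\hat\Pi|\Big\}+Cm^{1-B}.
\end{equation}

\paragraph{Step 3: expansion for $K\le m^\kappa$.}
Expand $e^{itZ}$ in $\epsilon$ through order two and in $U'-\theta$ through order five, and apply \eqref{eq-mom}. With $F(y)=e^{it\sqrt Ky}$, this gives
\begin{equation}\label{eq-taylor}
\varphi(t)=EF(\psi)+\sum_{j=1}^2m^{-j}\sum_{i=1}^{2j}E\{F^{(i)}(\psi)b_{ij}\}+O\{K^C(1+|t|)^C\Lambda^Cm^{-3}\}.
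\end{equation}
The expectations on the right refer to the Gaussian vector $\theta$. Each $b_{ij}$ is a homogeneous polynomial of degree $j$ in $r_1,\dots,r_K$ and does not depend on $m$. Its coefficients, and each of their derivatives in $\theta$, satisfy a bound of the form
\begin{equation}\label{eq-class}
K^C(1+s_1^{-1})^C\sum_ke^{C|\theta_k|}.
\end{equation}
To see this, apply the derivative bounds of Step 1 at $\epsilon=0$ with $\Lambda$ replaced by $C+s_1^{-1}+\max_ke^{|\theta_k|}$. For large $K_0$, the second moment of \eqref{eq-class} is at most a power of $K$. The cutoff has been removed in \eqref{eq-taylor} by the Cauchy--Schwarz inequality, since it acts only on an event of probability at most $m^{-6}$.

Let $\partial_\psi$ act in \eqref{eq-polar} with $\tilde\eta,R,\omega$ fixed, so that $\partial_\psi\theta_k=Rd_k$. Integration by parts against $\cos^{\nu-1}\psi$ gives
\begin{equation}\label{eq-ibp}
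E\{F'(\psi)b\}=E\big[F(\psi)\{(\nu-1)b\tan\psi-\partial_\psi b\}\big].
\end{equation}
This operation preserves bounds of the form \eqref{eq-class}. Since $s_1=R\cos\psi/\sqrt K$, the boundary terms vanish in any fixed number of applications, provided $K_0$ is large.

The $j$th coefficient in \eqref{eq-taylor} can therefore be written as $E\{F(\psi)b_j\}$, with $Eb_j=0$ for $j=1,2$. Put $b_0=1$ and
\[
c_j(x)=E\{b_j1(\sqrt K\psi\le x)\},\qquad\Pi=c_0+c_1/m+c_2/m^2 .
\]
Applying \eqref{eq-ibp} another $N$ times gives $|\hat\Pi(t)|\le K^{C_N}|t|^{-N}$. Choose $\gamma$ small, then $N\ge4/\gamma$, and then $\delta$ and $\kappa\in(0,1/2]$ small. By \eqref{eq-esseen},
\begin{equation}\label{eq-I}
P(\sqrt KA^\iota\le x)=c_0(x)+\frac{c_1(x)}m+\frac{c_2(x)}{m^2}+O(m^{-5/2})\qquad(K_0\le K\le m^\kappa).
\end{equation}
Here $c_0(x)=P(\sqrt K\Psi\le x)$, and $c_2(x)$ is a quadratic form in $(r_k)$ with coefficients bounded by $K^C$.

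\paragraph{Step 4: the first-order term.}
We omit the index $k$ on $d,q,w,\omega$, and evaluate $v$ and $a$ at $\theta_k$. Put $\mathsf t=\tan\psi$, $\mathsf c=\cos\psi$ and $u=w\sin\psi+\omega\cos\psi=\omega/\mathsf c+\mathsf td$.

At the full Gaussian maximizer, $(\theta_k-\eta_k)/\tau^2=K\omega/(R\mathsf c)$. At the restricted one it equals $Ku/R$. The corresponding values of $\tau^{-2}$ differ by $K\mathsf t^2/R^2$. The first-order change in a maximum is the perturbation evaluated at the unperturbed maximizer. Also $dT=2K\tan A\,dA$. Hence, by \eqref{eq-h1}, the coefficient of $1/n_k$ in $\rho$ is
\[
I_1=\frac{(v'-a)d}{R}-\frac{v}{2R^2}\{Kd(\mathsf td+2\omega/\mathsf c)+\mathsf t\}.
\]

The change from $\theta_k$ to $U_k'$ contributes $E\{a\,\partial_kF(\psi)+\tfrac12v\,\partial_k^2F(\psi)\}$ to the coefficient of $1/n_k$ in \eqref{eq-taylor}, where $\partial_k=\partial/\partial\theta_k$. Direct differentiation gives
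\[
\partial_k\psi=d/R,\qquad\partial_k^2\psi=-\{2du+\mathsf t(1-q)\}/R^2,\qquad\partial_\psi d=-u .
\]
Apply \eqref{eq-ibp} to the term $F''(\psi)vd^2/(2R^2)$. The contribution becomes $E\{F'(\psi)I_2\}$, where
\[
I_2=\frac{ad}R-\frac{v'd^3}{2R}+\frac{v\,\mathsf t}{2R^2}\{(\nu-1)d^2-(1-q)\}.
\]

For fixed $\tilde\eta,R,\psi$, regard $G=vd/\mathsf c=v(\theta_k)(w-\mathsf t\omega)$ as a function of $\omega=\omega_k$. Its derivative is $G'=Rv'd-\mathsf tv$. Using $K=\nu+p$ and \eqref{eq-gamma}, we find
\[
I_1+I_2-\Gamma_k=R^{-2}\{(1-q)G'-(\nu-1)\omega G\}.
\]
Project the $k$th coordinate vector onto the tangent space of the residual sphere, and multiply it by $G$. The expression in braces is the spherical divergence of this vector field, so its conditional mean is zero.

The whole first-order term in \eqref{eq-taylor} is thus $(1-\iota)E\{F'(\psi)\Delta\}$. Equivalently,
\begin{equation}\label{eq-c1}
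c_1(\sqrt Ky)/m=-(1-\iota)f_\nu(y)\bar\Delta(y).
\end{equation}

\paragraph{Step 5: expansion for $K\ge m^{\kappa/2}$.}
This step follows the delta method of \citep{BG}, with \eqref{eq-esseen} in place of Cram\'er's condition. We keep $\kappa$ and choose new values of $\gamma$ and $\delta$.

Put $\mu=E\bar D$ and $W=\sqrt K(\bar D-\mu)$. All moments of $W$ are bounded. We have $\check\beta(\mu)=\beta+O(\epsilon)$ and $s_1(\mu)=\tau+O(\epsilon)$. In a fixed neighborhood of $\mu$, the derivative bounds of Step 1 therefore hold with a constant in place of $\Lambda$.

We first show that
\begin{equation}\label{eq-bartlett}
\rho(\mu,\epsilon)=O(m^{1-J}),\qquad\var\{\nabla\rho(\mu,\epsilon)^TW\}=1+O(m^{1-J}).
\end{equation}
At the true parameter, the first two derivatives of $\log L_k$ differ from those of the $k$th summand of $l_J$ by $O(m^{1-J})$ in $L^2$. On $\{U_k=U_k',\,e^{|U_k|}\le\Lambda\}$, this follows by differentiating $Ee^Y$ in the proof of Lemma~\ref{lem-local} and expanding as before. The complement has probability $O(m^{-N})$ for every $N$, and both sets of derivatives have bounded moments. For $\log L_k$ this holds because its derivatives are polynomials in conditional moments of $\theta_k$ given the data.

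The exact score has mean zero, and its covariance is the expected negative Hessian. Since $l_J$ is affine in $z$, its gradient at $z=\mu$ and the true parameter is $O(m^{1-J})$. Its maximizer at $z=\mu$ is thus within $O(m^{1-J})$ of the truth, which proves the first claim. Let $\mathcal I$ be the average information. Up to errors $O(m^{1-J})$, we have $Q=1/(\mathcal I^{-1})_{\ell\ell}$, and $\nabla\rho^TW$ is $\sqrt Q$ times component $\ell$ of $\mathcal I^{-1}K^{-1/2}\nabla\log L$. This proves the second claim.

Choose $N$ with $K^{-(N+1)/2}\le m^{-B}$ throughout the present range. Taylor's formula and \eqref{eq-bartlett} give
\[
Z=\sum_{j=0}^NK^{-j/2}P_j(W)+O_{L^1}(m^{-B}),
\]
where $P_0=\nabla\rho^TW$ and $P_j$ contains only terms of degrees $j+1$ and $j-1$. Expand $e^{itZ}$ about $e^{itP_0}$. The expectation of each term is a derivative of the characteristic function of $W$ at $t\nabla\rho$, which we expand in cumulants. For $|t|\le K^{1/7}$, all remainders are $O\{(1+|t|)^Cm^{-B}\}$. No nonsingularity of $\var W$ is needed. For small $\gamma$ we obtain
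\[
\varphi(t)=e^{-t^2/2}\Big\{1+\sum_{j=1}^NK^{-j/2}\pi_j(it)\Big\}+O(m^{1-B})\qquad(|t|\le m^\gamma).
\]
The polynomial $\pi_j$ has no constant term. It has the parity of $j$, because the substitution $(K^{-1/2},W)\mapsto(-K^{-1/2},-W)$ preserves the cumulant expansion and reverses the sign of the expansion of $Z$.

The coefficients of $\pi_j$ are fixed polynomials in the averaged cumulants of the $D_k$ and in the derivatives of $\rho$ and $\epsilon\rho_1$ at $\mu$. By \eqref{eq-mom}, each coefficient has the form $u_0+u_1/m+O(m^{-2})$, with $u_0,u_1$ bounded and independent of $m$. Now apply \eqref{eq-esseen}. The terms with odd $j$ integrate to zero over $[-x,x]$, so
\begin{equation}\label{eq-II}
P(\sqrt K|A^\iota|\le x)=\tilde c_0(x)+\tilde c_1(x)/m+O(K^{-1}m^{-2})\qquad(m^{\kappa/2}\le K\le m^M).
\end{equation}
The functions $\tilde c_0$ and $\tilde c_1$ do not depend on $m$. For one-sided probabilities the same form holds with remainder $O(K^{-1/2}m^{-2})$.

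\paragraph{Step 6: comparison of the two expansions.}
We take Steps 1--5 to have been carried out with $2M$ in place of $M$. Fix $K$, $x$, the covariates, the parameters and the ratios $r_k$. Write $c_j$ for $c_j(x)-c_j(-x)$.

Suppose that $m'\in[K^{1/\kappa},2K^{1/\kappa}]$ is a possible mean study size for these ratios. In the binomial case this means that all $m'/r_k$ are integers. For large $K_0$, both \eqref{eq-I} and \eqref{eq-II} apply at $m'$, $2m'$ and $3m'$. Their main terms differ by a quadratic polynomial in $1/m$, which is $O(K^{-1}m'^{-2})$ at these three points. Interpolation gives
\begin{equation}\label{eq-match}
|c_0-\tilde c_0|\le\frac C{Km'^2},\qquad|c_1-\tilde c_1|\le\frac C{Km'},\qquad|c_2|\le\frac CK .
\end{equation}

If $K>m^\kappa$, take for $m'$ an integer multiple of $m$. Then \eqref{eq-II} and \eqref{eq-match} give
\begin{equation}\label{eq-final}
P(\sqrt K|A^\iota|\le x)=c_0+c_1/m+O(K^{-1}m^{-2}).
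\end{equation}

If $K\le m^\kappa$, apply \eqref{eq-match} to the sizes $n_k'=\lceil K^{1/\kappa}/r_k\rceil$. Their ratios differ from $r_k$ by $O(K^{-1/\kappa})$, which changes $c_2$ by $O(K^{C-1/\kappa})$. The exponent $C$ does not depend on $\kappa$, so we may take $\kappa\le1/(C+1)$ in Step 3. Then $|c_2|\le C/K$ for the original ratios. Since $m^{-5/2}\le K^{-1}m^{-2}$, \eqref{eq-I} again gives \eqref{eq-final}.

Equations \eqref{eq-final} and \eqref{eq-c1} prove \eqref{eq-master}. The one-sided argument is identical, with $K^{-1/2}$ in place of $K^{-1}$. Taking $\iota=1$ proves part (ii), and hence part (i) for $A^*$.

\paragraph{Step 7: the uncorrected statistic.}
By (C1), $\sqrt Kw_k$ and $KH_{kk}$ are bounded. Conditionally on $\psi$, the variables $\sqrt K\omega_k$, $R/\sqrt K$, $\sqrt K/R$ and $e^{|\theta_k|}$ have bounded moments of any fixed order when $K_0$ is large. For the last variable, use
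\[
|\theta_k|\le|\tilde\eta_k|+CR/\sqrt K+R|\omega_k|,\qquad E(R\omega_k)^{2j}\le(2\tau^2)^j(2j-1)!!.
\]
Differentiating \eqref{eq-gamma} now gives $E(|\partial_\psi\Gamma_k|\mid\psi=y)\le CK^{-2}$ for $|y|\le\psi_\alpha$. Hence $|\bar\Delta'(y)|\le C/n$ on this interval. Since $\psi_\alpha f_\nu(\psi_\alpha)$ is bounded, \eqref{eq-master} proves part (i) for $A$.

For part (iii), let $K\to\infty$. Then $\psi_\alpha\to0$, $R/\sqrt K\to\tau$, and $\sqrt K\omega_k$ converges in law to a standard normal variable $Y$. By the moment bounds above, uniformly in $k$ and $|y|\le\psi_\alpha$,
\[
K^2E(\partial_\psi\Gamma_k\mid\psi=y)\to
E\Big\{v''\,(Y^2+\tfrac12)-\frac{v'}{\tau}(Y^3+\tfrac32Y)+\frac{3v}{2\tau^2}(Y^2-1)\Big\},
\]
where $v$ and its derivatives are evaluated at $\beta+\tau Y$. Gaussian integration by parts gives
\[
E(v'Y)=\tau Ev'',\qquad E(v'Y^3)=\tau E\{v''(Y^2+2)\},\qquad E\{v(Y^2-1)\}=\tau^2Ev''.
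\]
The limit is therefore $-\tfrac32Ev''(\theta_1)$. Finally, $\psi_\alpha f_\nu(\psi_\alpha)\to z\phi(z)$, and $m\to\infty$ by (C3). Substitution in \eqref{eq-master} proves part (iii). \qed

\subsection{Proof of Proposition~\ref{prop-general}}

We check the two inputs of Section~\ref{sec-bounded}, now with $\Lambda=C\sum_k\cosh(MU_k)$. The assumption gives $e^{-M|h|}\le b''(u+h)/b''(u)\le e^{M|h|}$. In particular, $v$, $1/v$ and $|v'|$ are at most $\Lambda$ at each $U_k$.

The first input is the approximation of $N_i$. If $\Lambda^2>m$, the sample already lies in $\mathcal E_1$, so suppose that $\Lambda^2\le m$. The density of $\zeta_k$ at $h$ is proportional to
\[
\exp[-n_k\{b(U_k+h)-b(U_k)-hb'(U_k)\}]=\exp\Big\{-\frac{n_kh^2}{2v(U_k)}e^{O(|h|)}\Big\}.
\]
It is log-concave, and $v(U_k)/n_k$ is small. Rescaling by $\sqrt{v/n_k}$ gives $\var\zeta_k\asymp v/n_k$ and $|E\zeta_k|\le Cv/n_k$. These are the only properties of $\zeta_k$ used in the Jensen bound and in Lemma~\ref{lem-local} with $J=1$.

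The second input is Lemma~\ref{lem-kol}. Let $f$ be the density of $\theta_k$. Then
\[
P(U_k\le u)-P(\theta_k\le u)=\int\big[P_\theta\{\bar Y_k\le b'(u)\}-1(\theta\le u)\big]f(\theta)\,d\theta .
\]
For $|\theta-u|>1$, Chebyshev's inequality bounds the bracket by $Cv(\theta)/n_k$, whose integral is $O(1/n_k)$.

For $|\theta-u|\le1$, put $x=(u-\theta)\sqrt{n_k/v(u)}$. The standardized threshold is $xe^{O(|u-\theta|)}$. The nonuniform Berry--Esseen inequality \citep[Chapter~V]{Petrov} bounds the error of the normal approximation at a point $x'$ by $C\varkappa n_k^{-1/2}(1+|x'|)^{-3}$, where $\varkappa$ is the standardized third absolute moment. Here $\varkappa\le(3+Mv(\theta))^{3/4}\le Ce^{C|u|}$. With $\Phi$ the standard normal distribution function, the bracket therefore equals
\[
\Phi(x)-1(x\ge0)+O\{e^{C|u|}n_k^{-1/2}(1+|x|)^{-3}\}.
\]
The leading term is odd in $\theta-u$, so in its integral we may replace $f(\theta)$ by $f(\theta)-f(u)$. Both terms then contribute $O(n_k^{-1}e^{C|u|-cu^2})=O(1/n_k)$. The rest of Section~\ref{sec-bounded} applies unchanged. \qed

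\end{document}
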